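# Linear convergence and global optimality of the proximal gradient method for the DC loss model of one-bit compressive sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Liang and Pan solve a zero-norm regularized DC loss model for one-bit compressive sensing, and its SCAD surrogate, by a proximal gradient method with extrapolation. Their linear rate is local and rests on an assumption about all critical points. The best rate available without it is $O(k^{-1/2})$. We prove that, for every measurement matrix, the convergence is linear at all but finitely many scales of the model parameters. At the remaining scales, convergence to a local minimizer has rate $O(1/k)$, and this is sharp. For noisy Gaussian measurements with sign flips, we show that every iterate after the start has error $O(\sqrt{s\log n/m})$, with parameters that do not use the sparsity $s$. If the nonzero entries of the signal exceed a constant multiple of $\sqrt{\log n/m}$ in magnitude, the iterates converge to the unique global minimizer of the model. The rate is then linear from the first iteration, with a dimension-free ratio.

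## 1 Introduction

One-bit compressive sensing seeks a sparse vector $x^*$ on the unit sphere $\mathcal S\subset\mathbb R^n$ from the signs
$$b=\zeta\circ{\rm sgn}(\Phi x^*+\varepsilon).\tag{1}$$
Here $\Phi\in\mathbb R^{m\times n}$, $\varepsilon$ is noise, and $\zeta\in\{\pm1\}^m$ records sign flips. Let $a^1,\dots,a^m$ be the rows of $A={\rm Diag}(b)\Phi$. For $0<\gamma<\sigma/2$, Chen, Liang and Pan [1] use the difference-of-convex (DC) loss $f(x)=\sum_i\vartheta(\langle a^i,x\rangle)$, where
$$\vartheta(u)=\begin{cases}0&u\ge0,\\ u^2/(2\gamma)&-\gamma\le u\le0,\\ -u-\gamma/2&\gamma-\sigma\le u\le-\gamma,\\ \sigma-\gamma/2-(u+\sigma+\gamma)^2/(4\gamma)&-\sigma-\gamma\le u\le\gamma-\sigma,\\ \sigma-\gamma/2&u\le-\sigma-\gamma.\end{cases}$$
With $\lambda,\rho>0$, they minimize
$$F(x)=f(x)+\lambda\|x\|_0+\delta_{\mathcal S}(x)\quad\text{or}\quad G(x)=f(x)+\lambda\sum_jp(\rho x_j)+\delta_{\mathcal S}(x).$$
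The function $\delta_{\mathcal S}$ is the indicator of $\mathcal S$. The SCAD function $p$ is even and continuous, with $p(0)=0$ and $p'(u)=\min\{1,(2a-(a+1)u)_+/(2a-2)\}$ for $u>0$, where $a>1$.

Put $g_\lambda=\lambda\|\cdot\|_0+\delta_{\mathcal S}$, $h_{\lambda,\rho}=\lambda\rho\|\cdot\|_1+\delta_{\mathcal S}$ and $\Xi(x)=f(x)+\lambda\sum_jp(\rho x_j)-\lambda\rho\|x\|_1$. Starting from $x^{-1}=x^0\in\mathcal S$, their two proximal gradient (PG) algorithms form $\tilde x^k=x^k+\beta_k(x^k-x^{k-1})$ and take
$$x^{k+1}\in\mathcal P_\tau g_\lambda(\tilde x^k-\tau\nabla f(\tilde x^k))\qquad\text{(PGe-znorm)},$$
$$x^{k+1}\in\mathcal P_\tau h_{\lambda,\rho}(\tilde x^k-\tau\nabla\Xi(\tilde x^k))\qquad\text{(PGe-scad)},$$
where $\mathcal P_\tau\psi(z)=\arg\min_x\{\psi(x)+\|x-z\|^2/(2\tau)\}$. Let $L$ be a Lipschitz constant of $\nabla f$ or $\nabla\Xi$, respectively. We call a run *admissible* if it follows the rule of [1]: for some $\varsigma\in(0,1)$,
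$$0<\tau<\frac{1-\varsigma}{L},\qquad 0\le\beta_k\le\frac{\sqrt{\varsigma(\tau^{-1}-L)\tau^{-1}}}{2(\tau^{-1}+L)}.$$

### 1.1 Review of related works

The main result of [1] (Theorems 4.1 and 4.2 there) says that admissible runs converge to a $\tau$-stationary point, that is, a fixed point of the iteration. The rate is R-linear if the objective has Kurdyka–Łojasiewicz (KL) exponent $1/2$. That hypothesis is verified in [1] only when, at every critical point, no $\langle a^i,x\rangle$ lies in a quadratic branch of $\vartheta$, with further conditions for $G$. Statistical error bounds are left there as an open topic.

A quadratic on a sphere has KL exponent $3/4$; see Gao et al. [2] and Jiang and Li [3]. Chen, Pan and Qi [4] recently extended this exponent to piecewise linear-quadratic functions and proved it sharp for that class. They also classified the exponents of the individual pieces. Applied to $G$, and to $F$ on each coordinate subspace, their theorem gives the iterate rate $O(k^{-1/2})$. Generic regularity under perturbation is a familiar theme in semialgebraic optimization [5].

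The error order $\sqrt{s\log n/m}$ is known for other one-bit estimators, including thresholded versions of $\Phi^\top b$ [6, 7]. Binary iterative hard thresholding has also been analyzed under noise [8]; it takes the sparsity as an input. These results do not describe the limit of PGe-znorm or the minimizers of $F$.

### 1.2 Main contributions

**(i)** For every matrix, both algorithms converge linearly at all but finitely many scales of the parameters (Theorem 4.1). For example, with $(\sigma,\gamma)=(\pi/4,\pi/64)$, every admissible run of PGe-znorm converges linearly, for every rational matrix and every $\lambda$.

**(ii)** For all matrices and parameters, $F$ and $G$ have KL exponent $2/3$ at local minimizers. This improves the exponent $3/4$ from [4] and gives the rate $O(1/k)$. A rational $3\times2$ matrix attains this rate at the values $(\sigma,\gamma)=(0.8,0.05)$ used in [1], so the exceptions in (i) do occur.

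**(iii)** For Gaussian data we obtain statistical error bounds, exact support recovery, an explicit rate valid from the first iteration, and global optimality of the limit (Theorem 4.2). After the first iteration, steps of order $1/m$ are allowed, whereas the rule of [1] with $L=\|A\|^2/\gamma$ gives order $1/n$.

## 2 Notation and preliminaries

For $J\subseteq\{1,\dots,n\}$, let $\mathbb R^J$ be the coordinate subspace, $z_J$ the projection of $z$ onto it, and $A_J$ the column submatrix. We write $\mathbf 1$ for the all-ones vector, $H^\dagger$ for the pseudoinverse, and
$${\rm grad}\,\phi(x)=\nabla\phi(x)-\langle\nabla\phi(x),x\rangle x/\|x\|^2.$$
For the sequence under discussion, $d_k=\|x^k-x^{k-1}\|$. The function $\vartheta$ is $C^1$, with $0\le\vartheta\le\sigma$, $-1\le\vartheta'\le0$ and, almost everywhere,
$$\vartheta''=\gamma^{-1}1_{(-\gamma,0)}-(2\gamma)^{-1}1_{(-\sigma-\gamma,\gamma-\sigma)}.\tag{2}$$

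### 2.1 Proximal mappings

By [1, Proposition 2.2], $\mathcal P_\tau h_{\lambda,\rho}(z)$ is obtained by soft thresholding $z$ at level $\tau\lambda\rho$ and normalizing, provided the thresholded vector is nonzero. For $g_\lambda$ we use a variant of [1, Proposition 2.1].

**Lemma 2.1.** *Let $z\ne0$ and $\nu=\tau\lambda$.*

*(i) The set $\mathcal P_\tau g_\lambda(z)$ consists of the maximizers of $\langle z,x\rangle-\nu\|x\|_0$ on $\mathcal S$. Each has the form $z_J/\|z_J\|$, where its support $J$ maximizes $\|z_J\|-\nu|J|$ over nonempty sets.*

*(ii) If $z_T\ne0$, $z_j^2>2\nu\|z_T\|$ for $j\in T$, and $z_j^2<2\nu\|z_T\|$ for $j\notin T$, then $\mathcal P_\tau g_\lambda(z)=\{z_T/\|z_T\|\}$.*

**Proof.** Part (i) follows by expanding the square and applying Cauchy–Schwarz. For (ii), concavity of the square root gives
$$\|z_J\|-\nu|J|\le\frac{\|z_T\|}2+\sum_{j\in J}\Big(\frac{z_j^2}{2\|z_T\|}-\nu\Big).$$
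Equality holds at $J=T$, which is the only maximizer of the right side. ∎

### 2.2 Subdifferentials and quadratic pieces

Let $\Theta$ denote $F$ or $G$. At $x\in\mathcal S$ with support $J$, the limiting subdifferentials are [1, Lemma 2.3]
$$\partial F(x)=\nabla f(x)+\mathbb Rx+\mathbb R^{J^c},\qquad\partial G(x)=\nabla\Xi(x)+\mathbb Rx+\lambda\rho\,\partial\|x\|_1.$$

A *piece* of $\Theta$ is a polynomial $q$ on some $\mathbb R^J$, formed as follows. Replace each $\vartheta$ in $f$ by one of its polynomial branches. For $F$, add $\lambda|J|$. For $G$, add one branch of $\lambda p(\rho x_j)$ for each $j\in J$. There are finitely many pieces.

A piece is *active* at $x\in\mathcal S$ if ${\rm supp}\,x=J$ and every argument lies in the closed interval of its branch. In that case
$$\Theta(x)=q(x),\qquad{\rm dist}(0,\partial\Theta(x))\ge\|{\rm grad}\,q(x)\|.$$

### 2.3 Kurdyka–Łojasiewicz property

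The function $\Theta$ has *KL exponent* $\theta$ at $\bar x\in\mathcal S$ if, for some $c>0$, we have ${\rm dist}(0,\partial\Theta(x))\ge c(\Theta(x)-\Theta(\bar x))^\theta$ whenever $\|x-\bar x\|<c$ and $0<\Theta(x)-\Theta(\bar x)<c$.

As in [4], we reduce this property to single pieces. If it fails, then by passing to a subsequence we find points $x^l\to\bar x$ in $\mathcal S$ with a common active piece $q$ such that
$$q(\bar x)=\Theta(\bar x),\qquad\Delta_l:=q(x^l)-q(\bar x)>0,\qquad\|{\rm grad}\,q(x^l)\|=o(\Delta_l^\theta).\tag{3}$$

We also use the following facts from [1, Section 4].

**Lemma 2.2.** *An admissible run converges to a $\tau$-stationary point $\hat x$. The numbers $e_k=\Theta(x^k)+\varsigma d_k^2/(4\tau)-\Theta(\hat x)$ decrease to zero, and for some $c,C>0$,*
$$e_k-e_{k+1}\ge c\,d_{k+1}^2,\qquad{\rm dist}(0,\partial\Theta(x^{k+1}))\le C(d_{k+1}+d_k).$$

## 3 KL exponents of the two models

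We first show that a quadratic can degenerate on only finitely many concentric spheres. The proof uses the secular function of trust-region theory.

**Lemma 3.1.** *Let $q(y)=\frac12\langle y,Qy\rangle+\langle w,y\rangle+q_0$ with $Q$ symmetric. There is a finite set $\mathcal E(Q,w)\subset(0,\infty)$ such that, whenever $0<\|\bar y\|\notin\mathcal E(Q,w)$,*
$$|q(y)-q(\bar y)|\le C\|{\rm grad}\,q(y)\|^2\tag{4}$$
*for some $C$ and all $y$ near $\bar y$ with $\|y\|=\|\bar y\|$. If $Q$ and $w$ have algebraic entries, then $\mathcal E(Q,w)$ consists of algebraic numbers.*

**Proof.** Let $\Psi(\mu)=\|(Q-\mu I)^{-1}w\|^2$, defined off the spectrum of $Q$. Let $\mathcal E$ consist of the $R>0$ such that $R^2$ is a critical value of $\Psi$, or $R=\|(Q-\mu I)^\dagger w\|$ for an eigenvalue $\mu$. Since $\Psi$ is rational, $\mathcal E$ is finite. It is algebraic when the data are.

If ${\rm grad}\,q(\bar y)\ne0$, then (4) is clear. Otherwise $H\bar y=-w$, where $H=Q-\mu I$ for some $\mu$. Put $h=y-\bar y$ and $g={\rm grad}\,q(y)$. For some scalar $\chi$,
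$$Hh=g+\chi y,\qquad q(y)-q(\bar y)=\tfrac12\langle h,Hh\rangle=\tfrac12\langle Hh,H^\dagger Hh\rangle.\tag{5}$$
It therefore suffices to prove $\chi=O(\|g\|)$.

Suppose $H$ is singular. If $\bar y\perp\ker H$, then $\bar y=-H^\dagger w$, which is excluded. So there is $v\in\ker H$ with $\langle v,\bar y\rangle\ne0$, and $\chi\langle v,y\rangle=-\langle v,g\rangle$ gives the claim.

Suppose $H$ is invertible. Then
$$0=\langle y+\bar y,h\rangle=\langle y+\bar y,H^{-1}g\rangle+\chi\langle y+\bar y,H^{-1}y\rangle.$$
The coefficient of $\chi$ tends to $2\langle\bar y,H^{-1}\bar y\rangle=\Psi'(\mu)$. This is nonzero because $\Psi(\mu)=\|\bar y\|^2$ is not a critical value. ∎

**Proposition 3.1.** *(i) Fix $A,\sigma,\gamma,\lambda,\rho,a$. For all $t>0$ outside a finite set, the function $\Theta$ with parameters $(t\sigma,t\gamma,t\lambda,\rho/t,a)$ has KL exponent $1/2$ everywhere. The exceptional $t$ are algebraic if the data are. For $F$, the exceptional set can be chosen to depend only on $A,\sigma,\gamma$.*

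*(ii) Fix $\sigma,\gamma$. For almost every $\Phi$, the function $F$ has KL exponent $1/2$ everywhere, for all $b\in\{\pm1\}^m$ and all $\lambda>0$.*

**Proof.** (i) The pieces at scale $t$ are $x\mapsto t\,q(x/t)$, where $q$ is a piece at scale $1$. If $1/t$ avoids the sets $\mathcal E$ of these finitely many $q$, then (4) rules out (3) with $\theta=1/2$. For $F$, the parameter $\lambda$ affects only constant terms.

(ii) Consider the matrices $A$ for which some piece of $F$ violates (4) at some unit vector. This set is semialgebraic by the Tarski–Seidenberg theorem, and it does not depend on $\lambda$. Replacing $A$ by $RA$ replaces $q(x)$ by $q(Rx)$, so the set meets each ray in finitely many points. It is therefore null. Take the union over the finitely many $b$. ∎

At exceptional scales we use a special feature of the models. Every branch $\pi$ of $\vartheta$ or $p$ satisfies
$$u^2\pi''(u)\le u\pi'(u)\quad\text{on its closed interval}.\tag{6}$$
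Equality holds for $u^2/(2\gamma)$, and on every other branch $\pi''\le0\le u\pi'(u)$.

**Proposition 3.2.** *For every matrix and all parameters, $F$ and $G$ have KL exponent $2/3$ at each of their local minimizers.*

**Proof.** Suppose (3) holds with $\theta=2/3$ at a local minimizer $\bar x$. We may assume that all $x^l$ lie in one closed orthant $O$ of $\mathbb R^J$. For $F$, the equality $q(\bar x)=F(\bar x)$ forces $J={\rm supp}\,\bar x$.

Let $\phi$ be the restriction to $O$ of $f$ (for $F$) or of $f+\lambda\sum_jp(\rho x_j)$ (for $G$). It is $C^1$ on $O$, and $\bar x$ minimizes it locally on $O\cap\mathcal S$. By (3), $\nabla\phi(\bar x)=\mu\bar x$ for some $\mu$. Define
$$\Lambda(x)=\phi(x)-\phi(\bar x)-\tfrac\mu2(\|x\|^2-1).$$
Near $\bar x$, the set $O$ is a finite union of polyhedral cones with vertex $\bar x$, and on each of them $\Lambda$ is a quadratic form in $x-\bar x$. We need two properties of $\Lambda$.

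First, $\Lambda(\bar x+y)\ge0$ for small $y\perp\bar x$ with $\bar x+y\in O$. Indeed, at the normalization of $\bar x+\epsilon y$, the value of $\Lambda$ is nonnegative and equals $\epsilon^2\Lambda(\bar x+y)+O(\epsilon^3)$ as $\epsilon\downarrow0$.

Second, near $\bar x$ the function $\Lambda$ is concave on segments parallel to $\bar x$. On one of the cones, write $\phi=\sum_i\pi_i(\langle v^i,\cdot\rangle)$ with branches satisfying (6), and put $u_i=\langle v^i,\bar x\rangle$. Since $\mu=\sum_iu_i\pi_i'(u_i)$, the second derivative of $\Lambda$ in direction $\bar x$ is
$$\sum_i\big(u_i^2\pi_i''(u_i)-u_i\pi_i'(u_i)\big)\le0.$$
Concavity follows because $\Lambda$ is $C^1$.

Now drop the index $l$ and use (5) for the piece $q$. Thus $h=x-\bar x$ and $\nabla\Lambda(x)=Hh=g+\chi x$. With $u=\|h\|^2/2=\langle x,h\rangle=-\langle\bar x,h\rangle$, we have
$$2\Delta=\langle g,h\rangle+\chi u.\tag{7}$$
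The point $x+u\bar x$ lies in $O$ and in $\bar x+\bar x^\perp$. The two properties give
$$0\le\Lambda(x+u\bar x)\le\Delta+u\langle Hh,\bar x\rangle=\Delta+u(\chi-2\Delta)\le\Delta+\chi u.\tag{8}$$

By (5), $\Delta=O(\|g\|^2+\chi^2)$. Since $\|g\|=o(\Delta^{1/2})$, eventually $\chi\ne0$ and $\|g\|=o(|\chi|)$. Hence $Hh/\chi\to\bar x$, and so $\bar x\in{\rm range}\,H$. Put $v=H^\dagger\bar x\ne0$ and $\omega=\langle v,\bar x\rangle$. Then
$$2\Delta=\chi^2(\omega+o(1)),\qquad-u=\langle v,Hh\rangle=\chi\omega+\chi\langle v,h\rangle+\langle v,g\rangle.\tag{9}$$
The first relation gives $\omega\ge0$. Together they give $\Delta+\chi u=\chi^2(-\omega/2+o(1))$, so (8) forces $\omega=0$.

Moreover, $\langle v,h\rangle=\langle H^\dagger v,Hh\rangle=\chi(\|v\|^2+o(1))$. The second relation in (9) becomes
$$\tfrac12\|h\|^2+\chi^2(\|v\|^2+o(1))=-\langle v,g\rangle.$$
Thus $\|h\|^2+\chi^2=O(\|g\|)$, and (7) yields $\Delta=O(\|g\|^{3/2})$. This contradicts (3). ∎

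## 4 PG method with extrapolation

### 4.1 Convergence rates for arbitrary matrices

**Theorem 4.1.** *Let $\{x^k\}$ be an admissible run of PGe-znorm or PGe-scad from any starting point, and let $\hat x$ be its limit.*

*(i) For every matrix and every scale $t$ outside the finite set of Proposition 3.1(i), $x^k\to\hat x$ R-linearly.*

*(ii) For fixed $\sigma,\gamma$ and almost every $\Phi$, PGe-znorm converges R-linearly for all $b$ and $\lambda$.*

*(iii) For every matrix and all parameters, if $\hat x$ is a local minimizer, then $\|x^k-\hat x\|=O(1/k)$.*

**Proof.** We follow the usual KL argument [9]. If $\Theta$ has exponent $\theta\ge1/2$ at $\hat x$, Lemma 2.2 gives, for large $k$,
$$e_{k+1}^{2\theta}\le C(d_{k+1}^2+d_k^2)\le C'(e_{k-1}-e_{k+1}).$$
For $\theta=1/2$, both $e_k$ and $d_k$ decay geometrically. With Proposition 3.1 this proves (i) and (ii).

In (iii), Proposition 3.2 allows $\theta=2/3$. The sequence $e_k$ then spends $O(\epsilon^{-1/3})$ iterations in $(\epsilon/2,\epsilon]$, so $e_k=O(k^{-3})$. Cauchy–Schwarz gives $\sum_{k<i\le2k}d_i=O(\sqrt{ke_k})=O(1/k)$. Summing over dyadic blocks completes the proof. ∎

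The pair $(\pi/4,\pi/64)$ is $(0.8,0.05)$ multiplied by the transcendental number $5\pi/16$. This proves the claim about rational matrices in Section 1.2. The next example shows that (iii) is sharp.

**Example 4.1.** Take $(\sigma,\gamma,\rho)=(0.8,0.05,10)$ and any $\lambda>0$. Let $\bar x=(3/5,4/5)$, $\bar y=(-4/5,3/5)$ and
$$a^1=-\tfrac1{40}\bar x+\tfrac1{10}\bar y,\qquad a^2=-\tfrac3{16}\bar x-\tfrac1{20}\bar y,\qquad a^3=\bar y.$$
For $x(\omega)=\bar x\cos\omega+\bar y\sin\omega$ and small $|\omega|$,
$$\varphi(\omega):=f(x(\omega))-f(\bar x)=\tfrac1{20}\sin\omega\,(1-\cos\omega)-\tfrac3{32}(1-\cos\omega)^2+10\min(\sin\omega,0)^2.$$
Both penalties are constant near $\bar x$, so $\bar x$ is a strict local minimizer of $F$ and $G$. For $\omega>0$ we have $\varphi'(\omega)=3\omega^2/40+O(\omega^3)$.

Take $\beta_k=0$, a small $\tau$, and $x^0=x(\omega_0)$ with small $\omega_0>0$. By Section 2.1, both algorithms simply normalize $x^k-\tau\nabla f(x^k)$. Hence $x^k=x(\omega_k)$ with
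$$\omega_{k+1}=\omega_k-\arctan\frac{\tau\varphi'(\omega_k)}{1-\tau\langle\nabla f(x^k),x^k\rangle}=\omega_k-c\,\omega_k^2+O(\omega_k^3)$$
for some $c>0$. Therefore $1/\omega_{k+1}-1/\omega_k\to c$, and $k\|x^k-\bar x\|\to1/c$.

### 4.2 Global rate and global optimality for Gaussian data

Fix $x^*\in\mathcal S$ with support $T$, and put
$$s=|T|,\qquad x_{\min}=\min_{j\in T}|x_j^*|,\qquad\epsilon_0=\sqrt{(s+\log n)/m}.$$
In (1), let $m\le n$, let $\Phi$ have independent $N(0,1)$ entries, and let $\varepsilon\sim N(0,\varpi^2I)$ with $\varpi>0$. Each sign is flipped with probability $r<1/2$. All these random variables are independent. This is the type II measurement model of [1].

Below, $c$ and $C$ denote positive constants depending only on $\sigma,\gamma,r,\varpi$. "With high probability" means with probability at least $1-C/n$. A further constant $c_*>0$ is chosen last, small enough in terms of all the others.

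We run PGe-znorm with
$$x^0=A^\top\mathbf 1/\|A^\top\mathbf 1\|,\qquad\beta_0=\beta_1=0,\qquad0\le\beta_k\le1/4,$$
which includes the start and the extrapolation used in the experiments of [1]. The first iteration uses a step $\tau_0>0$ and all later ones use $\tau>0$. The choice $\tau_0=\tau$ is allowed. We require
$$\tau_0\le\frac{c_*}{\sqrt{mn}},\qquad\tau\le\frac{c_*}m,\qquad\tau_0\lambda\ge\frac{\log n}{c_*\sqrt{mn}},\qquad s\log n\le c_*^2m.\tag{10}$$
In particular, $\lambda\ge c_*^{-2}\log n$. The algorithm's parameters may depend on the data only through $\|A\|$.

The rows $a^i$ are independent, with density $1+\eta(\langle\cdot,x^*\rangle)$ relative to $N(0,I)$, where
$$\eta(u)=(1-2r)\,{\rm erf}\big(u/(\sqrt2\varpi)\big).$$
Consequently $AQ$ has the same law as $A$ for every orthogonal $Q$ fixing $x^*$. If $P$ is the projector onto $(x^*)^\perp$, then $AP$ has $N(0,P)$ rows and is independent of $Ax^*$.

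Our first lemma transfers curvature from the expected loss to $f$, in the spirit of [10].

**Lemma 4.1.** *There are $\kappa,\delta,c_0>0$, depending only on $\sigma,\gamma,r,\varpi$, such that the following hold with high probability for $K=\lfloor c_0m/\log n\rfloor$.*

*(i) $\|A\|\le3\sqrt n$, and $\|A_J\|^2\le2m$ whenever $|J|\le K$. For such $J$, we have $\|\nabla f(x)_J\|\le2m$ for all $x$, and $\nabla f(\cdot)_J$ is $(2m/\gamma)$-Lipschitz on $\mathbb R^J$.*

*(ii) $\|{\rm grad}f(x^*)\|_\infty\le C\sqrt{m\log n}$ and $\|{\rm grad}f(x^*)_T\|\le Cm\epsilon_0$.*

*(iii) Let $x,y\in\mathcal S\cap\mathbb R^J$ with $|J|\le K$. If $x=x^*$, or if both points are within $\delta$ of $x^*$, then*
$$\kappa m\|y-x\|^2\le f(y)-f(x)-\langle{\rm grad}f(x),y-x\rangle\le Cm\|y-x\|^2.\tag{11}$$

*(iv) For all $y\in\mathcal S$,*
$$f(y)\ge f(x^*)+\tfrac\kappa2m\|y-x^*\|^2-C(s+\|y\|_0)\log n.$$

**Proof.** We have $\|A_J\|=\|\Phi_J\|$ and $\mathbb P(\|\Phi_J\|>\sqrt m+\sqrt{|J|}+u)\le e^{-u^2/2}$. A union bound proves (i). It also gives $\|A_J\|^2\le(1+\epsilon/2)m$ for $|J|\le K$ and any fixed $\epsilon>0$, if $c_0$ is small. Given $Ax^*$, the vector ${\rm grad}f(x^*)$ is centered Gaussian with covariance at most $mP$. This proves (ii). The upper bound in (11) follows from (i) and $\langle x,y-x\rangle=-\|y-x\|^2/2$.

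*The expected loss.* On $\mathcal S$ we have $\mathbb Ef(x)=mR(\varrho_x)$, where $\varrho_x=\langle x,x^*\rangle$ and
$$R(\varrho)=\mathbb E[\vartheta(U)(1+\eta(V))]$$
for jointly Gaussian standard normals $U,V$ with correlation $\varrho$. Gaussian integration by parts gives $R'=\mathbb E[\vartheta'(U)\eta'(V)]$ and $R''=\mathbb E[\vartheta''(U)\eta''(V)]$ on $(-1,1)$. The first expression is continuous and strictly negative on $[-1,1]$, and the second is bounded. Hence $-R'\ge\kappa_0>0$ and $|R''|\le M_0$.

We have ${\rm grad}\,\mathbb Ef(x)=mR'(\varrho_x)(x^*-\varrho_xx)$. So the middle term of (11), computed for $\mathbb Ef/m$, is at least
$$-\tfrac12R'(\varrho_x)\varrho_x\|y-x\|^2-\tfrac12M_0(\varrho_y-\varrho_x)^2.$$
Within distance $\delta$ of $x^*$,
$$|\varrho_y-\varrho_x|=|\langle x^*-\tfrac12(x+y),y-x\rangle|\le\delta\|y-x\|.$$
For small $\delta$, the lower bound is therefore at least $\frac38\kappa_0\|y-x\|^2$. For $x=x^*$ and any $y\in\mathcal S$, the middle term equals $R(\varrho_y)-R(1)\ge\frac12\kappa_0\|y-x^*\|^2$.

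*The fluctuation.* Let $I$ be one of the two intervals in (2), or its complement. For $x,h\in\mathbb R^J$ with $\|h\|=1$, let $D(I)$ be the difference between
$$\frac1m\sum_i1_I(\langle a^i,x\rangle)\langle a^i,h\rangle^2$$
and its mean. Choose $M$ with $\mathbb E(U^2-M)_+\le\epsilon/4$.

The sets $\{v\in\mathbb R^J:\langle v,x\rangle\in I,\ \langle v,h\rangle^2>u\}$ are fixed Boolean combinations of four halfspaces. By Sauer's lemma and the Vapnik–Chervonenkis inequality [11, Theorem 12.5], their empirical frequencies are all within $\epsilon/(4M)$ of their probabilities, except with probability
$$8(m+1)^{4(K+1)}\exp\big(-m\epsilon^2/(512M^2)\big).$$
For small $c_0$, this permits a union bound over $I$ and all $|J|\le K$. Integrating over $0\le u\le M$ gives $D(I)\ge-\epsilon/2$ and $D(I^c)\ge-\epsilon/2$. Since $D(I)+D(I^c)=\|Ah\|^2/m-1\le\epsilon/2$, we obtain $|D(I)|\le\epsilon$.

By (2) and Taylor's formula, $E=f-\mathbb Ef$ then satisfies
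$$|E(y)-E(x)-\langle\nabla E(x),y-x\rangle|\le(\epsilon m/\gamma)\|y-x\|^2\qquad(x,y\in\mathbb R^J).$$
As $E(0)=0$ and $\nabla E(0)=0$, the pairs $(0,x)$ and $(x,0)$ give $|\langle\nabla E(x),x\rangle|\le2\epsilon m/\gamma$ for unit $x\in\mathbb R^J$. On the sphere, replacing $\nabla E$ by ${\rm grad}\,E$ thus at most doubles the bound. Taking $\epsilon=\gamma\kappa_0/16$ proves (iii) with $\kappa=\kappa_0/4$.

If $s+\|y\|_0\le K$, part (iv) follows from (ii), (iii) and Young's inequality. Otherwise $(s+\|y\|_0)\log n\ge c_0m$, and it follows from $0\le f\le\sigma m$. ∎

**Lemma 4.2.** *With high probability, $z^0:=x^0-\tau_0\nabla f(x^0)$ equals $\alpha(x^*+\xi)$, where*
$$c\sqrt{m/n}\le\alpha\le C\sqrt{m/n},\qquad\|\xi\|_\infty\le C\sqrt{\log n/m},\qquad\|\xi_T\|\le C\epsilon_0.$$

**Proof.** The entries of $Ax^*$ are independent and sub-Gaussian, with mean $\mathbb E[U\eta(U)]>0$. Also $PA^\top\mathbf 1\sim N(0,mP)$. So with high probability
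$$cm\le\langle\mathbf 1,Ax^*\rangle\le2m,\qquad c\sqrt{mn}\le\|A^\top\mathbf 1\|\le3\sqrt{mn}.$$
Since $\tau_0|\langle\nabla f(x^0),x^*\rangle|\le2c_*\sqrt{m/n}$, the number $\alpha=\langle z^0,x^*\rangle$ has the stated size. Moreover, $\|z^0\|\le1+\tau_0\|A\|\sqrt m\le2$.

Replacing $A$ by $AQ$ replaces $z^0$ by $Q^\top z^0$. Hence the law of $Pz^0$ is rotation invariant in $(x^*)^\perp$. Writing its direction as a normalized $N(0,P)$ vector gives, with high probability,
$$\|Pz^0\|_\infty\le C\sqrt{\log n/n},\qquad\|(Pz^0)_T\|\le C\sqrt{(s+\log n)/n}.$$
Set $\xi=Pz^0/\alpha$. ∎

Because $\beta_1=0$, we may reset $x^0:=x^1$ after the first iteration. We do so from now on, so that $d_1=0$.

**Lemma 4.3.** *Assume the conclusions of Lemma 4.1.*

*(i) Let $x^{k+1}\in\mathcal P_\tau\psi(\tilde x^k-\tau\nabla f(\tilde x^k))$ with $\psi(x^k)$ finite. Suppose $x^{k-1},x^k,x^{k+1}\in\mathbb R^J$ with $|J|\le K$. Then $W_k=f(x^k)+\psi(x^k)+d_k^2/(7\tau)$ satisfies*
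$$W_{k+1}\le W_k-d_{k+1}^2/(7\tau).$$

*(ii) Suppose the hypotheses of (i) hold for all $k\ge k_0$, with a fixed $J$ and $\psi=\delta_{\mathcal S\cap\mathbb R^J}$, and that these $x^k$ are within $\delta$ of $x^*$. Put $e_k=W_k-\inf_{i\ge k_0}f(x^i)$. Then*
$$\sum_{i>k}d_i\le C\sqrt{e_{k_0}/m}\,(1-c\tau m)^{k-k_0}\qquad(k\ge k_0),$$
*and the limit $\hat x$ satisfies ${\rm grad}f(\hat x)_J=0$.*

**Proof.** (i) Put $L_0=2m/\gamma$, so that $\tau L_0\le1/10$. As in [1], compare $x^{k+1}$ with $x^k$ in the proximal problem and apply the descent lemma, now on $\mathbb R^J$. The change in $f+\psi$ is at most
$$-\frac{1-\tau L_0}{2\tau}d_{k+1}^2+\frac{1+\tau L_0}{4\tau}d_kd_{k+1}\le\frac{d_k^2-2d_{k+1}^2}{7\tau}.$$

(ii) The vector $(\tilde x^k-\tau\nabla f(\tilde x^k))_J$ is a multiple of $x^{k+1}$. Therefore
$$\|{\rm grad}f(x^{k+1})_J\|\le(L_0+\tau^{-1})\|x^{k+1}-\tilde x^k\|\le2(d_{k+1}+d_k)/\tau.$$
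By (11), $f(x^{k+1})-f(x^i)\le\|{\rm grad}f(x^{k+1})_J\|^2/(4\kappa m)$ for every $i\ge k_0$. For $k>k_0$ it follows that
$$e_{k+1}\le\frac C{\tau^2m}(d_{k+1}^2+d_k^2)\le\frac{7C}{\tau m}(e_{k-1}-e_{k+1}).$$
Thus $e_{k+N}\le e_k/4$ for all $k\ge k_0$ and some integer $N\le C/(\tau m)$. Cauchy–Schwarz on blocks of length $N$ gives
$$\sum_{i>k}d_i\le\sum_{l\ge0}\sqrt{7\tau Ne_{k+lN}}\le C\sqrt{e_k/m}.$$
Both assertions follow. ∎

To control supports we need entrywise bounds along the whole trajectory. Such bounds are often proved by leave-one-out arguments [12]. We use rotation invariance, a known device for a single M-estimator [13], together with the finite length of the path.

**Lemma 4.4.** *Let $\mathcal V\subseteq(x^*)^\perp$ be a fixed subspace of dimension $d\ge1$. Let $w^k(A)\in\mathcal V$, $k\ge1$, be measurable. Assume $w^k(AQ)=Q^\top w^k(A)$ for every orthogonal $Q$ that is the identity on $\mathcal V^\perp$. Put $w^0=0$ and $\ell=\sum_{k\ge1}\|w^k-w^{k-1}\|$. With probability at least $1-\sqrt2/n$,*
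$$\sup_k\|w^k\|_\infty\le\ell\,\min\{1,\sqrt{8\log n/d}\}.$$

**Proof.** Replace $A$ by $AQ$, where $Q$ is independent and Haar distributed in this group. The law of $A$ and the value of $\ell$ do not change. Condition on $A$; we may assume $0<\ell<\infty$.

For a fixed coordinate $j$, the quantity $X_j=\sup_k|(Q^\top w^k)_j|/\ell$ is at most a convex combination of variables $|u_j^k|$, each $u^k$ being uniform on the unit sphere of $\mathcal V$. The even moments of $\sqrt d\,u_j^k$ are at most those of a standard normal. Jensen's inequality gives $\mathbb E\exp(dX_j^2/4)\le\sqrt2$. Apply Markov's inequality and a union bound over $j$. The bound $X_j\le1$ always holds. ∎

**Theorem 4.2.** *Under (10), the following hold with high probability for PGe-znorm.*

*(i) If $\lambda\le c_*m/s$, then for all $k\ge1$,*
$$\|x^k\|_0\le Cs,\qquad\|x^k-x^*\|\le C\sqrt{s\lambda/m}.$$
*The sequence converges R-linearly to a $\tau$-stationary point, with asymptotic ratio at most $1-c\tau m$.*

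*(ii) If $\lambda\max\{\tau,\tau_0\sqrt{n/m}\}\le c_*x_{\min}^2$, then $f$ has a unique minimizer $\hat x$ on $\mathcal S\cap\mathbb R^T$, and $\|\hat x-x^*\|\le C\epsilon_0$. For all $k\ge1$,*
$${\rm supp}\,x^k=T,\qquad\|x^k-\hat x\|\le C\epsilon_0(1-c\tau m)^k.$$

*(iii) If $\lambda\le c_*m\,x_{\min}^2$, then (i) and (ii) apply, and $\hat x$ is the unique global minimizer of $F$.*

*(iv) In case (ii), switch to PGe-scad after the first iteration, with the same $\tau$ and $\beta_k$. If its parameters $\lambda',\rho$ satisfy $\rho x_{\min}\ge4$ and $\lambda'\rho\ge c_*^{-1}\sqrt{m\log n}$, it generates the same sequence.*

**Proof.** Work on the events of Lemmas 4.1 and 4.2. Put $\nu=\tau\lambda$ and $\nu_0=\tau_0\lambda/\alpha$. By (10),
$$2\|\xi\|_\infty^2\le\nu_0\le C\tau_0\lambda\sqrt{n/m}\le\lambda/m.\tag{12}$$

**(i)** The point $x^1$ maximizes $\langle x^*+\xi,x\rangle-\nu_0\|x\|_0$ on $\mathcal S$. Comparison with $x^*$ and Young's inequality give
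$$\tfrac14\|x^1-x^*\|^2+\nu_0\|x^1\|_0\le\nu_0s+\|\xi\|_\infty^2(s+\|x^1\|_0).$$
By (12), $\|x^1\|_0\le3s$ and $\|x^1-x^*\|^2\le6s\lambda/m$. Lemma 4.1(ii) and (iii) then place $x^1$ in
$$\mathcal L=\{y:F(y)\le f(x^*)+C_1s\lambda\}$$
for a constant $C_1\ge1$. By Lemma 4.1(iv) and the choice of $c_*$, every $y\in\mathcal L$ satisfies
$$\|y\|_0\le C_2s\le K/4,\qquad\|y-x^*\|^2\le C_2s\lambda/m\le\delta^2.\tag{13}$$

Define $W_k$ with $\psi=g_\lambda$. We prove by induction that $W_k\le F(x^1)$, which implies $x^k\in\mathcal L$. Assume this up to index $k$. Let $z=\tilde x^k-\tau\nabla f(\tilde x^k)$ and $J={\rm supp}\,x^{k+1}$. Since $\langle\tilde x^k,x^k\rangle\ge1$, Lemma 2.1(i) gives
$$\|z_J\|\ge\langle z,x^k\rangle-\nu\|x^k\|_0\ge1-2\tau m-C_2s\tau\lambda\ge\tfrac12.$$
For $j\in J$ we have
$$\nu\le\|z_J\|-\|z_{J\setminus\{j\}}\|\le z_j^2/\|z_J\|.\tag{14}$$
The first inequality follows from the optimality of $J$ if $|J|\ge2$, and from $\nu\le1/2$ if $|J|=1$.

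Take any $N\subseteq J\setminus{\rm supp}\,\tilde x^k$ with $|N|\le K$. By (14), $|N|\nu/2\le\|z_N\|^2\le4\tau^2m^2$, so $|N|\le8\tau m^2/\lambda<K/2$. Hence fewer than $K/2$ indices are new, and $x^{k-1},x^k,x^{k+1}$ use at most $K$ coordinates in total. Lemma 4.3(i) completes the induction and shows that $d_k\to0$. The stated bounds follow from (13).

Now $\|z_J\|\le3/2+2\tau m\le2$, so by (14) all nonzero entries of $x^{k+1}$ have magnitude at least $\sqrt{\nu/2}$. The support is therefore eventually constant, and Lemma 4.3(ii) gives the rate. The limit is $\tau$-stationary because $\mathcal P_\tau g_\lambda$ has a closed graph.

**(ii)** We construct a sequence supported on $T$ and show that the algorithm follows it. Set
$$y^0=y^1=\frac{z_T^0}{\|z_T^0\|},\qquad z^k=\tilde y^k-\tau\nabla f(\tilde y^k),\qquad y^{k+1}=\frac{z_T^k}{\|z_T^k\|}\qquad(k\ge1),$$
where $\tilde y^k=y^k+\beta_k(y^k-y^{k-1})$. With the convention $0/\|0\|=x^*$, this sequence is defined for every $A$.

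We have $\|y^1-x^*\|\le2\|\xi_T\|\le C\epsilon_0$. Lemmas 4.1 and 4.3(i) give
$$\kappa m\|y^k-x^*\|^2-Cm\epsilon_0\|y^k-x^*\|\le f(y^k)-f(x^*)\le f(y^1)-f(x^*)\le Cm\epsilon_0^2.$$
Thus $\|y^k-x^*\|\le C\epsilon_0\le\delta$, and $e_1\le Cm\epsilon_0^2$ in Lemma 4.3(ii). Consequently $y^k$ converges to a point $\hat x$ with ${\rm grad}f(\hat x)_T=0$, and
$$\sum_{i\ge k}\|y^{i+1}-y^i\|\le C\epsilon_0(1-c\tau m)^k.\tag{15}$$
By the same lower bound, any minimizer of $f$ on $\mathcal S\cap\mathbb R^T$ is within $C\epsilon_0$ of $x^*$. Then (11) at $\hat x$ shows that it equals $\hat x$.

If an orthogonal $Q$ fixes $x^*$ and preserves $\mathbb R^T$, replacing $A$ by $AQ$ multiplies both $y^k$ and $\nabla f(\tilde y^k)$ by $Q^\top$. We can therefore apply Lemma 4.4 twice.

First take $\mathcal V=\mathbb R^T\cap(x^*)^\perp$ and $w^k=Py^k$. Here $d=s-1$, the case $s=1$ being trivial, and (15) gives $\ell\le C\epsilon_0$. Next take $\mathcal V=\mathbb R^{T^c}$ and $w^k=\nabla f(\tilde y^k)_{T^c}$. Here $d\ge n/2$ and
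$$\ell\le\|A\|\sqrt m+\gamma^{-1}\|A\|\|A_T\|\sum_k\|\tilde y^{k+1}-\tilde y^k\|\le C\sqrt{mn}.$$
With high probability, we obtain for all $k\ge1$
$$\|Py^k\|_\infty\le C\sqrt{\log n/m},\qquad\|\nabla f(\tilde y^k)_{T^c}\|_\infty\le C\sqrt{m\log n}.\tag{16}$$

The hypothesis of (ii) and (10) imply $\sqrt{\log n/m}\le c_*x_{\min}$. Since $y^k=\langle y^k,x^*\rangle x^*+Py^k$, it follows that
$$|y_j^k-x_j^*|\le|x_j^*|/4\qquad(j\in T,\ k\ge1).\tag{17}$$

It remains to check Lemma 2.1(ii) at every step. For the first step, rescale to $x^*+\xi$ and $\nu_0$. The norm of $(x^*+\xi)_T$ lies in $[1/2,2]$. By (12),
$$(x_j^*+\xi_j)^2\ge x_{\min}^2/2>4\nu_0\quad(j\in T),\qquad\xi_j^2<\nu_0\quad(j\notin T).$$
So $x^1=y^1$. For $k\ge1$, Lemma 4.1(i) gives $\|z_T^k\|\in[1/2,2]$. By (16) and (17),
$$\frac{(z_j^k)^2}{\|z_T^k\|}=\|z_T^k\|(y_j^{k+1})^2\ge\frac{x_{\min}^2}4>2\nu\quad(j\in T),\qquad(z_j^k)^2\le C\tau^2m\log n<\nu\quad(j\notin T).$$
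By induction, $x^k=y^k$ for all $k\ge1$. Now (15) and (17) prove (ii).

**(iii)** The hypotheses of (i) and (ii) follow from (10) and $x_{\min}^2\le1/s$. Let $y$ be a global minimizer of $F$. Since $F(y)\le F(x^*)$, it lies in $\mathcal L$. By (13), inequality (11) applies to the pair $\hat x,y$. Using ${\rm grad}f(\hat x)_T=0$ and the limit of (16), we get
$$F(y)-F(\hat x)\ge\sum_{j\notin T,\ y_j\ne0}\big(\lambda-C\sqrt{m\log n}\,|y_j|+\kappa my_j^2\big)+\sum_{j\in T,\ y_j=0}\big(\kappa m\hat x_j^2-\lambda\big)+\sum_{j\in T,\ y_j\ne0}\kappa m(y_j-\hat x_j)^2.$$
Each term of the first sum is positive because $\lambda\ge c_*^{-2}\log n$. Each term of the second is positive by (17) and $\lambda\le c_*m\,x_{\min}^2$. Since $F(y)\le F(\hat x)$, both sums are empty and $y=\hat x$.

**(iv)** For $j\in T$, (17) shows that $\tilde y_j^k$ and $z_j^k$ have the sign of $x_j^*$, and that $\rho|\tilde y_j^k|\ge5/2>2a/(a+1)$. Hence
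$$\tilde y^k-\tau\nabla\Xi(\tilde y^k)=z^k+\tau\lambda'\rho\,{\rm sign}(x^*),$$
with ${\rm sign}(0)=0$. By (16), soft thresholding this vector at level $\tau\lambda'\rho$ gives $z_T^k$. Its normalization is $y^{k+1}$. ∎

**Remark 4.1.** (a) Choose $\tau_0=c_*/\sqrt{mn}$, $\tau=c_*/m$ and $\lambda=c_*^{-2}\log n$, none of which involves $s$. Once $m\ge c_*^{-3}s\log n$, part (i) gives error $O(\sqrt{s\log n/m})$. If also $x_{\min}^2\ge c_*^{-3}\log n/m$, then $O(\log(1/\epsilon))$ iterations give the global minimizer of $F$ to accuracy $\epsilon$.

(b) A small constant step $\tau_0=\tau$ of order $1/n$, as in [1], is also covered. With $\lambda$ of order $\sqrt{n/m}\,\log n$, part (ii) holds for the same order of $x_{\min}$, with ratio $1-\Omega(m/n)$.

(c) In case (ii) with $s\ge2$, the point $\hat x$ is a strict minimizer of a $C^1$ function on a sphere of positive dimension. So $F$ does not have KL exponent $0$ there. The sufficient condition for a linear rate in [1, Lemma 4.3] implies exponent $0$, and therefore fails with high probability in this regime.

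## 5 Conclusion

For every matrix, the linear rate of [1] holds without any assumption on critical points, except at finitely many parameter scales. At those scales, $O(1/k)$ is the sharp rate of convergence to local minimizers. For Gaussian data, the method has explicit statistical error bounds and, under a minimum signal condition, finds the global minimizer of the zero-norm model at an explicit linear rate.

Some cases remain open. At exceptional scales we have not improved $O(k^{-1/2})$ for limits that are not local minimizers. Theorem 4.2 treats a fixed signal and uses both $\varpi>0$ and rotation invariance, so it does not cover correlated designs.
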